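# The Price of Gaussian Smoothing in Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Lee, Sinha and Tewari (2014) analyzed Follow the Perturbed Leader (FTPL) as stochastic smoothing, with Gaussian noise as an all-purpose kernel. We determine how much this choice can lose to other kernels. We construct a polytope in $\mathbb R^N$ on which Gaussian FTPL has regret $\Omega(N^{1/4}\sqrt T)$ for every sequence of means and covariances, although adding two randomly placed spikes to the noise gives the minimax rate $O(\sqrt T)$. The lower bound also holds for all log-concave noise. More generally, for each $p\in(1,2]$, the worst-case ratio between the regret of the best symmetric $p$-stable perturbation and that of the best perturbation is $\Theta(N^{(p-1)/(2p)})$. Kernels close to Cauchy come within $O(\sqrt{\log N})$ of the best perturbation on every symmetric problem.

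## 1 Introduction

This paper concerns the choice of noise in *Follow the Perturbed Leader* (Hannan, 1957; Kalai and Vempala, 2005). In each round, FTPL adds a random vector to the cumulative reward and plays a best response to the sum. Abernethy et al. (2014) showed that the noise acts as a smoothing kernel for the support function of the decision set. They proved that Gaussian noise is optimal up to constants for experts and for the Euclidean ball. For arbitrary decision and reward sets of bounded Euclidean radius, they obtained regret $O(N^{1/4}\sqrt T)$.

Their framework allows any kernel, and their definition of Gaussian smoothing allows any covariance. One may therefore hope that choosing a perturbation amounts to choosing a covariance: whenever some noise works well, a suitable Gaussian should work nearly as well.

We show that this fails by the largest possible factor. Section 4 gives an explicit polytope on which standard Gaussian noise, plus a positive and a negative spike at random coordinates, has regret at most $17\sqrt T$. On the same polytope, every Gaussian has regret $\Omega(N^{1/4}\sqrt T)$ once $T$ is polynomially large in $N$, even if its mean and covariance change every round. So does log-concave noise, and so does every affine image of i.i.d. copies of a fixed variable of finite variance. This covers uniform, exponential and Gumbel noise, and the random walks of Devroye et al. (2013).

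Section 5 matches the lower bound and shows how heavier tails reduce the loss. On every origin-symmetric problem, some $p$-stable law comes within $O(N^{(p-1)/(2p)})$ of the best perturbation. Our polytope shows that this is tight for every $p\in(1,2]$. Both directions rest on a converse to the smoothing analysis, given in Section 3.

The closest earlier results concern noise with i.i.d. coordinates. Cohen and Hazan (2015) gave a decision set on which such noise, from a large log-concave class, is polynomially worse than regularization. Negrea, Terenin and Farina (2026) gave a problem on which isotropic Gaussian noise is polynomially suboptimal under every scaling schedule, while a Gaussian with the right covariance is minimax optimal. In our example no covariance helps, and the better algorithm is still FTPL. We know of no earlier polynomial separation of this kind. Heavy tails have been studied in bandit problems, where they help to control importance-weighted estimates (Abernethy et al., 2015; Lee et al., 2024). Here they are needed under full information.

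The result also bears on randomized smoothing in optimization. A loss of $\sqrt N$ in smoothness is known when the smoothing method is fixed first and the function is chosen afterwards (Duchi et al., 2012; Kornowski and Shamir, 2021; Pasechnyuk-Vilensky et al., 2023). We obtain a single norm that one kernel smooths with no loss in the dimension, while every Gaussian kernel loses $\sqrt N$.

Throughout, the noise distributions are chosen before play begins. Our lower bounds do not cover distributions that adapt to the observed rewards, such as those of Wei (2026).

## 2 Preliminaries

### 2.1 Convex Analysis

The second difference of $f:\mathbb R^N\to\mathbb R$ is
$$\Delta_hf(\Theta)=f(\Theta+h)+f(\Theta-h)-2f(\Theta).$$
It is nonnegative when $f$ is convex. We call a convex $f$ *$\beta$-smooth* with respect to a norm if $\Delta_hf(\Theta)\le\beta\|h\|^2$ for all $\Theta,h$. In that case $s\mapsto f(\Theta+sh)-\beta s^2\|h\|^2/2$ is concave, so $f$ is differentiable and its Bregman divergence is at most $\beta\|h\|^2/2$. For twice differentiable $f$, it suffices to check $h^\top\nabla^2f\,h\le\beta\|h\|^2$.

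If $f$ is convex and Lipschitz and $g\sim\mathcal N(0,I)$, then $\tilde f=\mathbb Ef(\cdot+g)$ is twice differentiable, and
$$h^\top\nabla^2\tilde f(\Theta)\,h=\mathbb E\big[\langle\nabla f(\Theta+g),h\rangle\langle g,h\rangle\big]\tag{1}$$
(Abernethy et al., 2014, Section 4).

### 2.2 Online Linear Optimization

The decision set $\mathcal X$ and reward set $\mathcal Y$ are origin-symmetric, compact, convex subsets of $\mathbb R^N$ with nonempty interior. The *baseline potential* $\Phi(\Theta)=\max_{w\in\mathcal X}\langle w,\Theta\rangle$ is then a norm. Let $\|\cdot\|_{\mathcal Y}$ be the norm with unit ball $\mathcal Y$. Let $\pi(\Theta)$ be any measurable choice of maximizer, so that $\pi(\Theta)$ is a subgradient of $\Phi$ at $\Theta$.

A *schedule* is a sequence of laws $\mathcal D_1,\dots,\mathcal D_T$ on $\mathbb R^N$. It may depend on $\mathcal X$, $\mathcal Y$ and $T$, and the laws need not have densities or moments. Given rewards $\theta_t\in\mathcal Y$ with partial sums $\Theta_t$, FTPL plays $\pi(\Theta_{t-1}+u_t)$ with $u_t\sim\mathcal D_t$. Writing $F_t(\Theta)=\mathbb E\,\pi(\Theta+u_t)$, its regret is
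$$R=\sup_{\theta_1,\dots,\theta_T\in\mathcal Y}\Big\{\Phi(\Theta_T)-\sum_{t=1}^T\langle F_t(\Theta_{t-1}),\theta_t\rangle\Big\}.$$
For $y\in\mathcal Y$, rewards $\pm y$ with independent random signs force regret at least $\Phi(y)\sqrt T/2$ on every algorithm.

**Definition 1 (Price of a class).** For a class $\mathcal C$ of laws, let $R_T(\mathcal C)$ be the infimum of the regret over schedules from $\mathcal C$, and let $r(\mathcal C)=\liminf_{T\to\infty}R_T(\mathcal C)/\sqrt T$. Write $r$ for this quantity when all laws are allowed. The *price* of $\mathcal C$ is
$$\mathrm{Price}_N(\mathcal C)=\sup_{\mathcal X,\mathcal Y\subset\mathbb R^N}r(\mathcal C)/r.$$

We have $r>0$ by the random-sign bound, and $r<\infty$ by the general bound of Abernethy et al. (2014).

A law is *symmetric $p$-stable* if every linear functional has characteristic function $s\mapsto e^{-|\gamma s|^p}$ for some $\gamma\ge0$. We denote this class by $\mathcal S_p$. Thus $\mathcal S_2$ consists of the centered Gaussians, and $\mathcal S_1$ of the laws with centered Cauchy marginals.

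## 3 Smoothing Parameters via Regret

**Definition 2.** A symmetric law has *parameters* $(\alpha,\beta)$ if a sample $u$ satisfies $\mathbb E\Phi(u)\le\alpha$ and $\mathbb E\Phi(\cdot+u)$ is $\beta$-smooth with respect to $\|\cdot\|_{\mathcal Y}$.

For such a law, $\mathbb E\Phi(\cdot+\eta u)$ lies between $\Phi$ and $\Phi+\eta\alpha$ and is $(\beta/\eta)$-smooth. Its gradient is the expected action of FTPL. This gives the following bound.

**Lemma 3** (Abernethy et al., 2014, Corollary 4). *If the law of $u$ has parameters $(\alpha,\beta)$, then FTPL with noise $\eta u$ has regret at most $\alpha\eta+\beta T/(2\eta)$. For the best $\eta$, this is $\sqrt{2\alpha\beta T}$.*

We need a converse that applies to arbitrary schedules. For $T\ge4$, let $L=2\lfloor T/4\rfloor$, so that $L$ is even and $T/4\le L\le T/2$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for probability and expectation when $u$ is drawn from the average law $\frac1L\sum_{t=L+1}^{2L}\mathcal D_t$.

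**Lemma 4.** *Suppose a schedule has regret $R$.*

*(a) If $\|\Theta\|_{\mathcal Y}\le L$, then $\bar{\mathbb E}[\Phi(\Theta)+\Phi(u)-\Phi(\Theta+u)]\le2R$.*

*(b) If $y\in\mathcal Y$, $k$ is a positive integer and $\|\Theta\|_{\mathcal Y}+k\le L$, then $\bar{\mathbb E}\,\Delta_{ky}\Phi(\Theta+u)\le4k^2R/L$.*

**Proof.** See Appendix A.1. ∎

**Corollary 5.** *For every problem, there is a symmetric law $\nu$ supported on $\{\Phi\le8r\}$ with parameters $(8r,16r)$.*

**Proof.** See Appendix A.2. ∎

In particular, no time-varying schedule asymptotically improves on the best bound from Lemma 3 by more than a factor of 16.

## 4 Lower Bounds via a Hidden Regularizer

### 4.1 The Decision Set

Let $N\ge16$ and $n=\lfloor N/2\rfloor$. We write vectors as $(x,z)$ with $x,z\in\mathbb R^n$. If $N$ is odd, the last coordinate appears only in the cube below, and we omit it from this notation. Let $\mathcal Y$ be the Euclidean unit ball, and define
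$$W=\Big\{w\in\big(\tfrac1n\mathbb Z_{\ge0}\big)^n:\ \sum_iw_i\le1\Big\},$$
$$K=\mathrm{conv}\Big\{\Big(w,\ \frac{1-\|w\|_2^2}{\sqrt n}\big(e_j-\tfrac1n\mathbf 1\big)\Big):\ w\in W,\ 1\le j\le n\Big\},$$
$$\mathcal X=K+(-K)+\tfrac1{\sqrt n}[-1,1]^N.$$
Since $K$ lies in the unit ball and $\sqrt N\le1.5\sqrt n$, the polytope $\mathcal X$ has Euclidean radius at most 4. Its baseline potential is
$$\Phi(\Theta)=\Phi_K(\Theta)+\Phi_K(-\Theta)+\|\Theta\|_1/\sqrt n,\tag{2}$$
where
$$\Phi_K(x,z)=\max_{w\in W}\big\{\langle w,x\rangle+\lambda(z)(1-\|w\|_2^2)\big\},\qquad\lambda(z)=\frac1{\sqrt n}\Big(\max_jz_j-\frac1n\sum_jz_j\Big).\tag{3}$$
The objective in (3) is separable and concave in $w$, so a greedy algorithm computes best responses. Since $\Phi(e_1)\ge1$, every algorithm has regret at least $\sqrt T/2$.

As a function of $x$, (3) is a regularized potential whose regularization strength is $\lambda(z)$. Noise can therefore smooth the $x$ block indirectly, by making one coordinate of $z$ stand out. A spike at a random coordinate does this wherever $\Theta$ is, at small $\ell_1$ cost. A Gaussian of the same cost can have large variance in only a few coordinates. The adversary knows which ones, and can push them down while barely changing $\lambda$.

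### 4.2 Spiked Gaussian Noise

**Theorem 6.** *Let $u=g+(0,\,ne_I-ne_J)$, where $g$ is a standard Gaussian vector, $I$ and $J$ are uniform on $\{1,\dots,n\}$, and all three are independent. For the problem of Section 4.1, the law of $u$ has parameters $(10\sqrt n,\,13/\sqrt n)$. Hence FTPL with a suitable multiple of $u$ has regret at most $17\sqrt T$ for every $T$.*

**Proof.** The law is symmetric. We have $\mathbb E\Phi(g)\le4\sqrt N\le6\sqrt n$, and (2) gives $\Phi(0,ne_I-ne_J)\le4\sqrt n$. So $\mathbb E\Phi(u)\le10\sqrt n$.

For smoothness, consider the three terms of (2). By Lemma 7 below, the first contributes at most $6/\sqrt n$. The second does too, because $u$ is symmetric. The smoothed third term has a diagonal Hessian, with entries at most $1/\sqrt n$ by (1). Lemma 3 now gives regret at most $\sqrt{260\,T}$. ∎

**Lemma 7.** *The Hessian $H$ of $\mathbb E\Phi_K(\cdot+u)$ has operator norm at most $6/\sqrt n$ everywhere.*

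**Proof.** Since $H$ is positive semidefinite, $\|H\|\le\|H_{xx}\|+\|H_{zz}\|$. The $z$ part of every point of $K$ has norm at most $1/\sqrt n$, so (1) gives $\|H_{zz}\|\le1/\sqrt n$.

For $H_{xx}$, condition on the $z$ block of the noise. This fixes the value $\lambda$ in (3), which is almost surely positive. The $x$-gradient of $\Phi_K$ is almost everywhere the point $w(x)$ of $W$ nearest to $q=x/(2\lambda)$. Let $P=P(x)$ be the Euclidean projection of $q$ onto $\mathrm{conv}\,W$.

We first show that $\|w(x)-P\|_2\le1/\sqrt n$. Round each coordinate of $P$ up or down to a multiple of $1/n$, preserving the sum if it equals 1 and rounding down otherwise. This gives $w'\in W$ in the smallest face of $\mathrm{conv}\,W$ containing $P$, with $\|w'-P\|_2\le1/\sqrt n$. The projection inequality
$$\|q-w\|_2^2\ge\|q-P\|_2^2+\|P-w\|_2^2\qquad(w\in W)$$
is an equality on that face. Hence $\|w(x)-P\|_2\le\|w'-P\|_2$, as required.

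The map $P$ is bounded by 1 and is $1/(2\lambda)$-Lipschitz. Replacing $w$ by $P$ in (1) and using Gaussian integration by parts, we get
$$\|H_{xx}\|\le1/\sqrt n+\mathbb E\min\{1,1/(2\lambda)\}.$$
After conditioning on everything except $I$, it remains to prove that for every $z$,
$$\sum_{j=1}^n\min\Big\{1,\frac1{2\lambda(z+ne_j)}\Big\}\le4\sqrt n.\tag{4}$$
Let $d_j=\max_iz_i-z_j\ge0$, with average $\bar d$. Then
$$\sqrt n\,\lambda(z+ne_j)=(n-d_j)_++\bar d-1.$$
If $d_j\le n/2$, this is at least $n/4$, so such indices contribute at most $2\sqrt n$ to (4) in total. Suppose there are $m$ other indices, so that $\bar d\ge m/2$. If $m\le3$, they contribute at most $3\le2\sqrt n$. If $m\ge4$, then $\bar d-1\ge m/4$ and each contributes at most $2\sqrt n/m$. This proves (4). ∎

### 4.3 Balanced Noise

The spikes in Theorem 6 are about $n$ times larger than a typical coordinate of the noise. We now show that outliers of this size are necessary.

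**Definition 8.** A law on $\mathbb R^N$ is *$(\kappa,\delta)$-balanced* if there are scales $\sigma_1,\dots,\sigma_N\ge0$ such that
$$\mathbb P(|u_j|\ge\sigma_j)\ge\delta\ \text{ for each }j,\qquad\mathbb P(|u_j|\le\kappa\sigma_j\text{ for all }j)\ge\tfrac12.$$

The coordinates may be dependent, and their scales may differ arbitrarily.

**Theorem 9.** *Let $\kappa\ge\sqrt n$, $0<\delta\le1$ and $T\ge N^5/\delta$. For the problem of Section 4.1, every schedule of $(\kappa,\delta)$-balanced laws has regret*
$$R\ge\frac1{170}\sqrt{\frac{\delta nT}{\kappa}}.$$

**Proof.** Suppose not. Since $R\ge\sqrt T/2$, we must have $\kappa\le n$. Also $R\le n^{1/4}\sqrt{\delta T}/170$ and $T\ge90\,n^{9/2}/\delta$. Together with $L\ge T/4$, these give
$$L\ge256\,n^2R/\delta.\tag{5}$$
We (i) show that the noise is usually small, (ii) find a point at which it leaves $\lambda$ small, and (iii) apply Lemma 4(b) there.

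(i) Let $D=L/(8\sqrt n)$. Apply Lemma 4(a) to $\Theta=D\xi$ and average over $\xi\in\{\pm1\}^N$. Each term of (2) is subadditive, so we may keep only the $\ell_1$ term. Since $\mathbb E_\xi|D\xi_j+u_j|=\max\{D,|u_j|\}$, we obtain
$$\sum_{j=1}^N\bar{\mathbb E}\min\{D,|u_j|\}\le2\sqrt nR.$$
Let $i\le n$ index the smallest summand in the $x$ block. By Markov's inequality, for $0<a\le D$,
$$\bar{\mathbb P}(\|u\|_\infty\ge a)\le\frac{2\sqrt nR}a,\qquad\bar{\mathbb P}(|u_i|\ge a)\le\frac{2R}{\sqrt n\,a}.\tag{6}$$

(ii) Let $s=(s_1,\dots,s_n)$ be given by Lemma 10 below. Let $E$ be the event that
$$|u_{n+j}|\le\kappa s_j\ \text{ for all }j\le n,\qquad\|u\|_\infty<32\sqrt nR,\qquad|u_i|<32R/\sqrt n.$$
By (5), $32\sqrt nR\le D$. So Lemma 10 and (6) give $\bar{\mathbb P}(E)\ge\frac14-\frac1{16}-\frac1{16}=\frac18$.

Define $\Theta^*=(x^*,-\kappa s)$, where $x_i^*=0$ and all other coordinates of $x^*$ equal $-32\sqrt nR$. On $E$, the $j$th $z$-coordinate of $\Theta^*+u$ lies in $[-2\kappa s_j,0]$. The corresponding value of $\lambda$ therefore satisfies
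$$\lambda\le\frac{2\kappa}{n^{3/2}}\sum_js_j\le\frac{4\kappa R}{\delta n}.$$
Since $\kappa\ge\sqrt n$, on $E$ we have
$$\lambda+|u_i|\le B:=\frac{36\kappa R}{\delta n}.$$

(iii) Let $k=\lceil2B\rceil$. Since $R\ge\sqrt T/2\ge\sqrt n$, we have $B\ge1$ and $k\le3B$.

Fix $u\in E$, and let $\psi(a)$ be the value of $\Phi_K$ at $\Theta^*+u$ with its $i$th coordinate replaced by $a$. All other $x$-coordinates are negative, so $\psi(a)\le a_++\lambda$. The choices $w=e_i$ and $w=0$ in (3) give $\psi(a)\ge\max\{a,\lambda\}$. Hence
$$\Delta_{ke_i}\Phi_K(\Theta^*+u)\ge(u_i+k)+\lambda-2\big((u_i)_++\lambda\big)=k-|u_i|-\lambda\ge k/2.$$
All terms of (2) have nonnegative second differences everywhere, so $\bar{\mathbb E}\,\Delta_{ke_i}\Phi(\Theta^*+u)\ge k/16$.

By (5) and $\kappa\le n$,
$$\|\Theta^*\|_2+k\le32nR+2n^{3/2}R/\delta+108R/\delta\le L.$$
So Lemma 4(b) applies and gives $k/16\le4k^2R/L$. Therefore
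$$T/4\le L\le64kR\le192BR=6912\,\frac{\kappa R^2}{\delta n}.$$
Since $4\cdot6912<170^2$, this contradicts our assumption. ∎

The remaining lemma supplies one set of scales that works for half of the rounds. It prevents the learner from imitating a random spike by moving a large variance from one coordinate to another over time.

**Lemma 10.** *Suppose a schedule of $(\kappa,\delta)$-balanced laws satisfies (5) and (6). Then there are $s_1,\dots,s_n\ge0$ with*
$$\sum_js_j\le\frac{2\sqrt nR}\delta,\qquad\bar{\mathbb P}\big(|u_{n+j}|\le\kappa s_j\text{ for all }j\le n\big)\ge\frac14.$$

**Proof.** Let $\sigma_{t,j}$ be the scale of coordinate $n+j$ under $\mathcal D_t$, and let $\ell=\lceil L/(2n)\rceil\le L/n$. For each $j$, let $S_j$ consist of $\ell$ rounds in $\{L+1,\dots,2L\}$ with the largest $\sigma_{t,j}$. Put $s_j=\min_{t\in S_j}\sigma_{t,j}$.

At most $n(\ell-1)\le L/2$ of the rounds $L+1,\dots,2L$ have $\sigma_{t,j}>s_j$ for some $j$. Applying Definition 8 to the others proves the probability bound.

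To bound the sum, we use a region where only the cube responds to $z$. Let $\Theta^0=\big(\frac L2(e_1-e_2),0\big)$ and $U=\{\Theta:\|\Theta-\Theta^0\|_\infty<L/8\}$. On $U$ we have $x_1>3L/8$, while $\lambda(z)$ and all other $x$-coordinates are below $L/8$. Since $1-\|w\|_2^2\le2(1-w_1)$, the objective in (3) is at most $w_1x_1+(1-w_1)3L/8$. So $\Phi_K(\Theta)=x_1$, and likewise $\Phi_K(-\Theta)=-x_2$. Thus
$$\Phi(\Theta)=x_1-x_2+\|\Theta\|_1/\sqrt n\qquad\text{on }U.\tag{7}$$

Let $b_j=\min\{s_j,\ell/\sqrt n\}$, and draw independent uniform signs $\xi_j$. The adversary plays $\Theta^0/L$ in each of the first $L$ rounds. Afterwards, coordinate $n+j$ of $\theta_t$ is $\xi_jb_j/\ell$ if $t\in S_j$, and all other entries are zero. These rewards lie in $\mathcal Y$, and for $t\ge L$,
$$\|\Theta_t-\Theta^0\|_\infty\le\ell/\sqrt n<L/16.$$
By (7), the comparator earns $\Phi(\Theta^0)+\sum_jb_j/\sqrt n$. The learner earns at most $\Phi(\Theta^0)$ in the first $L$ rounds. Hence
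$$R\ge\sum_j\frac{b_j}{\ell\sqrt n}\sum_{t\in S_j}\mathbb EZ_{t,j},\qquad Z_{t,j}=1-\sqrt n\,\xi_j\,\pi_{n+j}(\Theta_{t-1}+u_t).$$

Fix $j$ with $b_j>0$ and $t\in S_j$. Let $G$ be the event that $\xi_ju_{t,n+j}\le-\sigma_{t,j}$, which has probability at least $\delta/2$. Coordinate $n+j$ of $\Theta_{t-1}$ has absolute value less than $b_j\le\sigma_{t,j}$. So on $G$, the perturbed coordinate has sign $-\xi_j$.

If $\|u_t\|_\infty<D$, then $\Theta_{t-1}+u_t\in U$, because $D<L/16$. Since $\pi$ is a subgradient, (7) then gives $Z_{t,j}\ge2\cdot\mathbf 1_G$. In every case $Z_{t,j}\ge-2$, because the $z$-coordinates of points of $\mathcal X$ are at most $3/\sqrt n$ in absolute value. Therefore
$$\mathbb EZ_{t,j}\ge\delta-4\,\mathbb P(\|u_t\|_\infty\ge D).$$
By (6) and (5),
$$\frac4\ell\sum_{t\in S_j}\mathbb P(\|u_t\|_\infty\ge D)\le\frac{4L}\ell\cdot\frac{16nR}L\le\frac{128n^2R}L\le\frac\delta2.$$
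It follows that $\sum_jb_j\le2\sqrt nR/\delta$. By (5) this is less than $\ell/\sqrt n$, so $b_j=s_j$ for every $j$. ∎

### 4.4 Standard Families of Noise

**Corollary 11.** *For the problem of Section 4.1 and $T\ge CN^5$, every schedule from one of the following classes has regret at least $cN^{1/4}\sqrt T$:*

*(a) log-concave laws, including Gaussians with any mean and covariance;*

*(b) affine images of any number of i.i.d. copies of a fixed nonconstant variable $\zeta$ of finite variance;*

*(c) centered Gaussians multiplied by an independent nonnegative scalar, including multivariate Student-$t$ laws.*

*For $1<p<2$, every schedule from $\mathcal S_p$ has regret at least $cN^{(p-1)/(2p)}\sqrt T$. The constants $c,C>0$ depend only on $\zeta$ in (b) and only on $p$ in the last claim. They are absolute in (a) and (c).*

**Proof.** Suppose $(\mathbb Eu_j^2)^{1/2}\le A\,\mathbb E|u_j|<\infty$ for all $j$. Take $\sigma_j=\mathbb E|u_j|/2$. The Paley–Zygmund and Chebyshev inequalities show that the law is $(3A\sqrt N,\,1/(4A^2))$-balanced.

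In (a), this moment condition holds with an absolute $A$ (Borell, 1974). In (b), write $u_j=m+\sum_ia_i(\zeta_i-\mathbb E\zeta)$. Then $\mathbb E|u_j|\ge|m|$. Symmetrization and Khintchine's inequality give $2\,\mathbb E|u_j|\ge\|a\|_2\,\mathbb E|\zeta_1-\zeta_2|/\sqrt2$. So $A$ depends only on $\zeta$.

In (c), let $\sigma_j$ be an upper quartile of the scalar times the median absolute value of the $j$th Gaussian coordinate. This gives $\delta=1/8$, and Chebyshev's inequality gives $\kappa=O(\sqrt N)$.

In $\mathcal S_p$, each coordinate is distributed as a multiple of a fixed variable $Z$ with $\mathbb P(|Z|>a)=O_p(a^{-p})$ (Samorodnitsky and Taqqu, 1994, Chapter 1). Taking $\sigma_j$ to be the median of $|u_j|$ gives $\delta=1/2$ and $\kappa=O_p(N^{1/p})$.

In each case, apply Theorem 9. ∎

By Lemma 3, every centered Gaussian therefore has $\alpha\beta=\Omega(\sqrt N)$ for the norm (2). The spiked law has $\alpha\beta=130$.

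## 5 Upper Bounds via Stable Smoothing

We now show that no problem has a larger gap than the one in Section 4, up to constants.

**Theorem 12.** *For every problem and every $p\in(1,2]$, there is a law in $\mathcal S_p$ for which FTPL, suitably scaled, has regret at most*
$$16\,r\sqrt{c_p\,N^{1-1/p}\,T}\qquad\text{for every }T.$$
*Here $c_2=2$, and $c_p=\frac{3p}{p-1}+\sqrt{\frac p{2-p}}$ for $p<2$.*

**Proof.** Let $\nu$ be the law from Corollary 5.

*The case $p<2$.* Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and independently let $u_1,u_2,\dots$ be i.i.d. from $\nu$. For i.i.d. bounded symmetric real variables $\xi_j$ independent of the arrival times, $\sum_j\Gamma_j^{-1/p}\xi_j$ converges almost surely to a symmetric $p$-stable variable (LePage et al., 1981; Samorodnitsky and Taqqu, 1994, Section 1.4). Applying this to linear functionals shows that
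$$S=\sum_{j\ge1}\Gamma_j^{-1/p}u_j$$
has a law in $\mathcal S_p$.

The first term alone provides the smoothness. Conditioning on everything except $u_1$ and using the homogeneity of $\Phi$,
$$\mathbb E\,\Delta_h\Phi(\Theta+S)\le16r\|h\|_{\mathcal Y}^2\,\mathbb E\Gamma_1^{1/p}\le16r\|h\|_{\mathcal Y}^2.$$

It remains to bound $\mathbb E\Phi(S)$. Integration by parts gives $\mathbb E\Gamma_1^{-1/p}\le p/(p-1)$. Jensen's inequality, with $\mathbb E\Gamma_j^{-1}=1/(j-1)$ and $\mathbb E\Gamma_j^{-2}=1/((j-1)(j-2))$, gives
$$\mathbb E\Gamma_j^{-1/p}\le(j-1)^{-1/p}\quad(j\ge2),\qquad\mathbb E\Gamma_j^{-2/p}\le(j-2)^{-2/p}\quad(j\ge3).$$
By the triangle inequality, the first $N+2$ terms of $S$ contribute at most $8r\cdot\frac{3p}{p-1}N^{1-1/p}$.

For the other terms, John's theorem (John, 1948) provides a Euclidean norm with $|\cdot|\le\Phi\le\sqrt N|\cdot|$. The terms are orthogonal in mean square for this norm, so they contribute at most
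$$8r\sqrt N\Big(\sum_{j\ge N+3}(j-2)^{-2/p}\Big)^{1/2}\le8r\sqrt{\frac p{2-p}}\,N^{1-1/p}.$$
Thus $S$ has parameters $(8rc_pN^{1-1/p},16r)$, and Lemma 3 applies.

*The case $p=2$.* We use the standard passage from smoothness to a type 2 inequality. Let $f=\mathbb E_{u\sim\nu}\Phi(\cdot+u)$, so that $\Phi\le f$ and $f(0)\le8r$. For a symmetric real variable $\xi$, a vector $y\in\mathcal Y$ and any $V$,
$$\mathbb Ef(V+\xi y)-f(V)=\tfrac12\mathbb E\,\Delta_{\xi y}f(V)\le8r\,\mathbb E\xi^2.$$
Iterate this with independent symmetric variables $a\xi_i$ and vectors $y_i\in\mathcal Y$. Dividing by $a>0$ and optimizing over $a$ gives
$$\mathbb E\,\Phi\Big(\sum_i\xi_iy_i\Big)\le16r\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}.\tag{8}$$

An invertible linear map on rewards, with its inverse transpose on decisions, preserves both regret and the class $\mathcal S_2$. By John's theorem we may therefore assume that $\mathcal Y$ lies in the Euclidean unit ball, and that $\sum_i\mu_iy_iy_i^\top=I$ for some $y_i\in\mathcal Y$ and $\mu_i>0$ with $\sum_i\mu_i=N$.

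A standard Gaussian vector can then be written as $g=\sum_i\sqrt{\mu_i}\,g_iy_i$ with independent standard normal $g_i$. So (8) gives $\mathbb E\Phi(g)\le16r\sqrt N$. With a single random sign, (8) also gives $\Phi(y)\le16r$ on $\mathcal Y$. By (1), the Gaussian smoothing is then $16r$-smooth. Lemma 3 completes the proof. ∎

For $p<2$, the law depends on $\nu$, and we do not claim that it can be found efficiently. Combining Theorem 12 with Theorem 6 and Corollary 11 determines the price of each class.

**Corollary 13.** *For every fixed $p\in(1,2]$,*
$$\mathrm{Price}_N(\mathcal S_p)=\Theta\big(N^{(p-1)/(2p)}\big).$$
*The Gaussian laws and the log-concave laws both have price $\Theta(N^{1/4})$. If $N\ge21$ and $p$ is chosen so that $1-1/p=1/\ln N$, then $\mathrm{Price}_N(\mathcal S_p)=O(\sqrt{\log N})$.*

## Appendix A. Smoothing Parameters via Regret

### A.1 Proof of Lemma 4

Let $\bar F=\frac1L\sum_{t=L+1}^{2L}F_t$. All reward sequences below are zero after round $2L$. Both integrands in the lemma are bounded functions of $u$, so no moment assumption is needed.

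(a) Let $y=\Theta/L$. For $1\le\tau\le2L$, play zero before round $\tau$ and $y$ in rounds $\tau,\dots,2L$. This gives
$$R\ge\sum_{t=\tau}^{2L}\big(\Phi(y)-\langle F_t((t-\tau)y),y\rangle\big).$$
Every summand is nonnegative. Sum over $\tau$, keep only the terms with $t>L$ and $t-\tau<L$, and divide by $L$:
$$2R\ge\Phi(\Theta)-\sum_{j=0}^{L-1}\langle\bar F(jy),y\rangle.$$
The subgradient inequality gives
$$\langle\pi(jy+u),y\rangle\le\Phi((j+1)y+u)-\Phi(jy+u).$$
Summing over $j$ and taking expectations proves (a).

(b) We use alternating rewards, the standard bad input for Follow the Leader. Suppose $V$ and $V+y$ lie in $L\mathcal Y$, and consider two sequences:

- play $V/L$ for $L$ rounds, then $y,-y,y,\dots$ for $L$ rounds;
- play $(V+y)/L$ for $L$ rounds, then $-y,y,-y,\dots$ for $L$ rounds.

Since $L$ is even, each sequence has $\Theta_T=\Theta_L$. In each, the learner earns at most $\Phi(\Theta_L)$ during the first $L$ rounds. In each of the next $L$ rounds, one sequence is at $V$ and plays $y$, while the other is at $V+y$ and plays $-y$. Adding the two regrets gives
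$$2R\ge L\,\langle\bar F(V+y)-\bar F(V),y\rangle.$$
Summing over $V=\Theta+jy$ for $-k\le j<k$ yields
$$\langle\bar F(\Theta+ky)-\bar F(\Theta-ky),y\rangle\le4kR/L.$$
Finally, the subgradient inequality gives
$$\Delta_{ky}\Phi(\Theta+u)\le k\,\langle\pi(\Theta+ky+u)-\pi(\Theta-ky+u),y\rangle.$$
Taking expectations proves (b). ∎

### A.2 Proof of Corollary 5

Choose schedules along a sequence $T\to\infty$ with $R/\sqrt T\to r$. Fix a point $y_0\in\mathcal Y$ at which $\Phi$ is differentiable. There is $\varepsilon>0$ such that $\Delta_h\Phi(y_0)\le\Phi(h)$ whenever $\Phi(h)\le\varepsilon$.

Adding Lemma 4(a) for $\Theta=Ly_0$ and $\Theta=-Ly_0$ gives $\bar{\mathbb E}Q(u)\le4R$, where
$$Q(u)=2\Phi(u)-\Delta_u\Phi(Ly_0).$$
By homogeneity, $Q(u)\ge\Phi(u)$ when $\Phi(u)\le\varepsilon L$. By the triangle inequality, $Q$ is nondecreasing along rays from the origin. Hence $Q(u)\ge\min\{\Phi(u),\varepsilon L\}$ for all $u$. For large $T$ we have $8R<\varepsilon L$, and Markov's inequality gives
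$$\bar{\mathbb P}(\Phi(u)\le8R)\ge\tfrac12.$$

Let $\nu_T$ be the law of $u/\sqrt T$ conditioned on this event. These laws are supported in a common compact set. So a subsequence converges weakly to a law $\nu$ supported on $\{\Phi\le8r\}$.

Fix $\Theta$ and $h=ay$, with $a>0$ and $\|y\|_{\mathcal Y}=1$, and put $k=\lfloor a\sqrt T\rfloor$. For large $T$, Lemma 4(b) applies at $\sqrt T\,\Theta$. Second differences are nonnegative, so the conditioning at most doubles their expectation. Therefore
$$\mathbb E_{u\sim\nu_T}\,\Delta_{ky/\sqrt T}\Phi(\Theta+u)\le\frac{8k^2R}{L\sqrt T}\longrightarrow16ra^2.$$
The integrands converge uniformly to the bounded continuous function $\Delta_h\Phi(\Theta+\cdot)$. Hence $\mathbb E_{u\sim\nu}\Phi(\cdot+u)$ is $16r$-smooth. Since $\Phi$ is even, the reflection of $\nu$ has the same properties. The average of $\nu$ and its reflection is the required symmetric law. ∎
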